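# Multi-Armed Bandits with Matrix Drift: Tight Policy Regret without Mixing or Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits (MAB) in which each pull multiplies a hidden $d$-dimensional state by an unknown matrix belonging to the pulled arm, and expected rewards are linear in the state. The matrices need not commute, and the effect of a pull may last forever. We assume that the matrices have $\ell_1$ operator norm at most $1+1/T$, and that one pull forfeits only a bounded amount of attainable reward. For every fixed $d\ge2$ and number of arms, the minimax policy regret is $\tilde\Theta(T^{4d/(4d+1)})$. For stochastic matrices it is $\tilde\Theta(T^{(4d-2)/(4d-1)})$. No mixing, spectral gap, observability or reset is needed. With the Euclidean norm in place of $\ell_1$, the regret is linear already for $d=3$.

## 1 Introduction

In many decision problems the learner's actions change the environment. Recommendations shape the preferences of users, and practice improves the skill being practiced. The appropriate measure is then policy regret, which compares the learner with the best sequence of actions, taking the consequences of that sequence into account. Policy regret is linear in general (Arora et al., 2012). Most positive results assume that the environment forgets, through bounded memory, mixing or resets.

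Rising rested bandits never forget. Amichay and Mansour (2025) showed that they can still be learned when the reward of each arm is linear in its number of pulls, with tight regret $\tilde\Theta(T^{4/5}K^{3/5})$. Their argument rests on three facts: a wrong pull has bounded cost, a short exploration determines a line, and a line can be extrapolated. They proposed linearity as a first step for the theory.

Linear drift is a very simple linear dynamical system, in which a pull increments a counter. We ask what happens when a pull applies a general linear map. For example, a platform may serve a large population whose members are in one of $d$ hidden conditions. Each action moves the population by its own unknown Markov matrix, and the platform sees one noisy reward per round. Some transitions may be immediate, some may take $T$ rounds, and some may be irreversible.

Two difficulties arise. First, the order of the pulls matters. There are $K^T$ reward curves to predict, and the learner sees a prefix of one of them. Second, the matrices cannot be estimated, since a part of the state that is barely visible early may dominate later. We show that, as long as a wrong pull has bounded cost, the other two facts survive in every dimension.

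### 1.1 Our results

The number of arms $K$ and the dimension $d$ are treated as constants. The parameter $\Phi$ bounds the cost of one pull.

- We design the algorithm MD-EE (Matrix Drift Explore Exploit). Its regret is
$$\tilde O\Big(T^{\frac{2q+2}{2q+3}}\,\Phi^{\frac{2q+1}{2q+3}}\Big),$$
where $q=2d-1$ for matrices of $\ell_1$ norm at most $1+1/T$, and $q=2d-2$ for stochastic matrices. Linear drift has $q=1$, which gives $T^{4/5}\Phi^{3/5}$ even when the arms influence one another.
- We prove matching lower bounds for both matrix classes and every $d\ge2$.
- We prove a sharp extrapolation inequality for products of noncommuting matrices. The discrepancy between two systems over all action sequences of length $m$ controls their discrepancy over all longer sequences. The constant depends only on the dimension.
- We show that the norm matters. Under a Euclidean bound the regret is $\Omega(T)$, even for two arms and $d=3$. The tight rate with $q=2d-1$ returns if the matrices commute.

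### 1.2 Related Works

**Rested MAB.** Rotting arms allow regret $\tilde O(\sqrt{KT})$ (Seznec et al., 2019). Rising concave arms (Heidari et al., 2016; Metelli et al., 2022) force linear regret in the worst case (Fiandri et al., 2024). Cella et al. (2021) and Amichay and Mansour (2025) treat curves that are linear in two unknown parameters. In these works a pull affects only the pulled arm. Sato and Ito (2025) allow linear influence between arms through a positive semidefinite matrix.

**Hidden states.** Khosravi et al. (2023) study a scalar state that evolves at a known rate $\lambda$, which is a two-state case of our model. None of their regret bounds is sublinear at $\lambda=1/T$. Ours are uniform in $\lambda$. Mussi et al. (2023), Choi et al. (2025) and Hwang et al. (2026) allow process noise and large action sets. However, they have one transition matrix for all actions, and they assume that it is stable. Liu and Jia (2026) assume bounded memory. Even-Dar et al. (2005) learn partially observed MDPs without resets by using connectivity to simulate them.

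**Tools.** For one matrix, our extrapolation inequality is a form of the inequalities of Turán (1984) and Nazarov (1993) for exponential sums. Our proof uses a discounted norm in the manner of Rota and Strang (1960). It also uses changes of basis familiar from work on the joint spectral radius (Bochi, 2003; Epperlein and Wirth, 2025).

Our exploration rule follows the explore-or-exploit idea of Kearns and Singh (2002). Its analysis uses the determinant argument of Abbasi-Yadkori et al. (2011) and Russo and Van Roy (2013), which requires a small linear space that approximates all models. For one symmetric matrix, spectral filtering provides such a space (Hazan et al., 2017). For noncommuting matrices we obtain it from a theorem of Chattopadhyay et al. (2018) on branching programs.

## 2 Problem Setting and Preliminaries

**MAB with matrix drift.** There are $K\ge2$ arms and a known horizon $T\ge3$. An instance consists of an initial state $x\in\mathbb R^d$ and, for each arm $i$, a matrix $A_i$ and a vector $c_i$. All of these are unknown.

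A *word* is a finite sequence of arms. For $u=i_1\dots i_t$ let $A_u=A_{i_t}\cdots A_{i_1}$. The expected reward of pulling arm $i$ after the pulls $u$ is
$$\mu(ui)=\langle c_i,A_ux\rangle .$$
We identify the instance with the function $\mu$ on nonempty words of length at most $T$. At time $t$ the learner selects an arm $I_t$ and observes only $r_t=\mu(I_1\dots I_t)+\xi_t$. The noise $\xi_t$ is 1-sub-Gaussian given $I_t$ and the past.

Let $\gamma=1+1/T$ and $H\ge1$. The class $\mathcal L_d$ consists of the instances with
$$\|x\|_1\le1,\qquad \|A_i\|_{1\to1}\le\gamma,\qquad \|c_i\|_\infty\le H .$$
They satisfy $|\mu|\le eH$. In the *Markov* subclass $\mathcal M_d$, the state $x$ is a probability vector and each $A_i$ is column-stochastic.

**Policies and regret.** Let $u_{\le t}$ denote the prefix of $u$ of length $t$. Define
$$J(u)=\sum_{t=1}^{|u|}\mu(u_{\le t}),\qquad V(u)=\max_{|w|=T-|u|}J(uw).$$
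Thus $V(u)$ is the best total reward that is still attainable after $u$. The regret is
$$\mathfrak R=V(\emptyset)-\mathbb E\,J(I_1\dots I_T).$$

If an unknown arm can destroy all future reward, the first pull already causes linear regret. We exclude this with a condition familiar from imitation learning (Ross et al., 2011).

**Definition 1.** An instance is *$\Phi$-recoverable* if $V(ui)\ge V(u)-\Phi$ for every arm $i$ and every word $u$ with $|u|<T$.

The condition concerns only the reward. It does not require that an earlier state can be reached again.

**Examples.**

1. *Rested arms.* Suppose the reward of each arm depends only on its own number of pulls, and all expected rewards lie in an interval of length $\Phi$. Then the instance is $\Phi$-recoverable. Indeed, take an optimal continuation of $u$. If it contains $i$, move the first $i$ to the front. Otherwise insert $i$ at the front and drop the last pull.

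2. *Linear drift with spillovers.* Let $\mu(ui)=b_i+\sum_jL_{ij}N_j(u)$, where $N_j(u)$ counts the pulls of arm $j$ and $|b_i|,\,T|L_{ij}|\le H$. The state $(1,N_1/T,\dots,N_K/T)$ places this instance in $\mathcal L_{K+1}$. Changing one pull changes $J$ by at most $6H$. The model of Amichay and Mansour has $L$ diagonal and nonnegative.

3. *Evolving preferences* (Khosravi et al., 2023). Pulling arm $i$ at a state $y\in[0,1]$ has expected reward $a_iy$ and moves the state to $(1-\lambda)y+\lambda b_i$, where $a_i,b_i,\lambda\in[0,1]$. The vector $(y,1-y)$ places this instance in $\mathcal M_2$. Changing one pull changes $J$ by at most $1+\sum_{k\ge0}\lambda(1-\lambda)^k\le2$.

4. *One transition matrix.* Let $x_{t+1}=Ax_t+b_{I_t}$, with bounded parameters and with the eigenvalues of $A$ in $[-1,1]$. Append a constant coordinate, triangularize $A$, and rescale the coordinates to shrink the off-diagonal entries. This places the system in $\mathcal L_{d+1}$ with $H=T^{O(d)}$. Our bounds depend on $H$ only logarithmically.

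**The order of a class.** The regret exponent is governed by the dimension needed to describe the difference of two instances.

**Definition 2.** A class $\mathcal C$ has *order $q$* if, for all $\nu,\nu'\in\mathcal C$ and every arm $i$, we can write
$$\nu(ui)-\nu'(ui)=\langle c,B_uy\rangle\quad\text{for all }u,$$
where $B_1,\dots,B_K$ are operators of norm at most $\gamma$ on some normed space of dimension $q+1$.

Taking direct sums shows that $\mathcal L_d$ has order $2d-1$. The class $\mathcal M_d$ has order $2d-2$, because the pair of states stays in the invariant subspace where the two coordinate sums are equal.

Example 2 has order 1, since a difference needs only a constant and one weighted counter. Example 3 with a fixed $\lambda$ also has order 1. There, a pull of arm $j$ maps $z=a_iy-a_i'y'$ to $(1-\lambda)z+\lambda(a_ib_j-a_i'b_j')$, and this acts on $(z,1)$ with $\ell_\infty$ norm at most 1.

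Our main result follows from Theorems 9 and 14. The notation $\tilde O$ and $\tilde\Theta$ hides constants depending on $K$ and $d$, and a factor $\ln(HT)^{O(Kd^3)}$.

**Theorem 3.** Let $K,d\ge2$ and $1\le\Phi\le\min\{H,T\}$. The minimax regret over the $\Phi$-recoverable instances is
$$\tilde\Theta\Big(T^{\frac{4d}{4d+1}}\Phi^{\frac{4d-1}{4d+1}}\Big)\ \text{ in }\mathcal L_d,\qquad \tilde\Theta\Big(T^{\frac{4d-2}{4d-1}}\Phi^{\frac{4d-3}{4d-1}}\Big)\ \text{ in }\mathcal M_d .$$

**Notations.** For a function $g$ on words, $\|g\|_\infty$ is its largest absolute value on nonempty words of length at most $T$. We also write
$$\|g\|_u^2=\sum_{t=1}^{|u|}g(u_{\le t})^2,\qquad E_m(g\mid u)^2=\max_{|w|=m}\sum_{t=1}^mg(uw_{\le t})^2 .$$
When $g$ is the difference of two instances, $\|g\|_u$ measures how well the pulls $u$ separate them. The quantity $E_m(g\mid u)$ measures how well $m$ further pulls could separate them.

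## 3 Algorithm for MAB with Matrix Drift

The algorithm explores and then commits. It keeps exploring while two models that agree on the past can be separated within $m$ more pulls. It then fits a model by least squares and follows the best plan of that model.

In more detail, fix a known class $\mathcal C\subseteq\mathcal L_d$ of order $q\ge1$ that contains $\mu$. Let $\mathcal N\subseteq\mathcal C$ be a $1/T$-net of $\mathcal C$ in $\|\cdot\|_\infty$. Appendix A gives such a net with $\ln|\mathcal N|=O(Kd^2\ln(dHT))$. Set
$$\beta=4+2\sqrt{2\ln(T|\mathcal N|)} .$$

> **Algorithm 1: MD-EE (Matrix Drift Explore Exploit)**
>
> Input: $T$, $m$, $\mathcal N$.
> 1. Set $u\gets\emptyset$.
> 2. While $|u|+m\le T$ and some $\nu,\nu'\in\mathcal N$ satisfy $\|\nu-\nu'\|_u\le\beta$ and $E_m(\nu-\nu'\mid u)>3\beta$, append to $u$ a word of length $m$ that attains $E_m(\nu-\nu'\mid u)$.
> 3. Play $u$. Let $\hat\mu\in\mathcal N$ minimize $\sum_{t\le|u|}(r_t-\hat\mu(u_{\le t}))^2$.
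> 4. Play a word $w$ of length $T-|u|$ that maximizes $\sum_t\hat\mu(uw_{\le t})$.

The exploration word $u$ does not depend on the observed rewards.

**Overview of regret analysis.** Fix $\bar\mu\in\mathcal N$ with $\|\bar\mu-\mu\|_\infty\le1/T$. We first show that the fit is accurate along $u$.

**Definition 4.** The good event $G$ is the event that $\|\hat\mu-\bar\mu\|_u\le\beta$.

**Lemma 5.** $\Pr[G]\ge1-1/T$.

Next we show that exploration ends quickly. Say that $\mathcal C$ has *approximate dimension* $D$ if some $D$-dimensional linear space of functions comes within $1/T$ of every member of $\mathcal C$ in $\|\cdot\|_\infty$.

**Lemma 6.** The class $\mathcal L_d$ has approximate dimension at most $C_{K,d}\ln(HT)^{O(Kd^3)}$.

**Lemma 7.** If $\mathcal C$ has approximate dimension $D$, then Step 2 makes at most $R=D\log_2(1+64H^2DT)$ iterations.

Finally, accuracy over the next $m$ pulls extends to the whole future.

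**Lemma 8.** There are constants $C_n\ge1$, depending only on $n$, such that for all $\nu,\nu'\in\mathcal C$ and all $C_{q+1}\le m\le T-|u|$,
$$E_{T-|u|}(\nu-\nu'\mid u)\le e\sqrt K\,C_{q+1}(T/m)^{q+1/2}E_m(\nu-\nu'\mid u).$$

Lemma 5 is proved in Appendix A, Lemmas 6 and 7 in Appendix B, and Lemma 8 in Section 4.

**Theorem 9.** Let $\mu\in\mathcal C$ be $\Phi$-recoverable, where $1\le\Phi\le T$. For every $m\ge C_{q+1}$, Algorithm 1 guarantees
$$\mathfrak R\le(R+1)\Phi m+6e\,C_{q+1}\beta\sqrt{KT}\,(T/m)^{q+1/2}+\Phi+2 .$$
For $m=\lceil C_{q+1}T(\Phi^2T)^{-1/(2q+3)}\rceil$ this is $\tilde O\big(T^{\frac{2q+2}{2q+3}}\Phi^{\frac{2q+1}{2q+3}}\big)$.

*Proof.* By Lemma 7, $|u|\le Rm$. By recoverability, every sequence of $T$ pulls has regret at most $\Phi T$. If the loop stops because $|u|+m>T$, then $\Phi T\le(R+1)\Phi m$ and we are done. Otherwise we bound three contributions.

Exploration costs $V(\emptyset)-V(u)\le\Phi|u|\le R\Phi m$.

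Under $G$, the stopping rule applied to the pair $\hat\mu,\bar\mu$ gives $E_m(\hat\mu-\bar\mu\mid u)\le3\beta$. By Cauchy–Schwarz and Lemma 8, every word $w$ of length $T-|u|$ satisfies
$$\Big|\sum_t(\hat\mu-\mu)(uw_{\le t})\Big|\le3e\,C_{q+1}\beta\sqrt{KT}\,(T/m)^{q+1/2}+1 .$$
The word chosen in Step 4 therefore falls short of $V(u)$ by at most twice this amount.

The complement of $G$ contributes at most $\Phi T\cdot(1/T)=\Phi$. Adding the three contributions gives the first bound. The second follows by substituting $m$ and using Lemma 6. ∎

**Corollary 10.** Linear drift with spillovers and $H=1$ has regret $\mathrm{poly}(K)\,T^{4/5}\ln T$. Evolving preferences have regret $\tilde O(T^{4/5})$ when $\lambda$ is known and $\tilde O(T^{6/7})$ when it is unknown, uniformly over $\lambda\in[0,1]$.

*Proof.* The orders are $1$, $1$ and $2$. The first class lies in a linear space of dimension $K(K+1)$. ∎

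## 4 Extrapolation for Matrix Drift

In this section we prove the inequality that replaces the extrapolation of a line.

**Theorem 11.** For every $n$ there is a constant $C_n\ge1$ with the following property. Let $B_1,\dots,B_K$ be operators of norm at most 1 on an $n$-dimensional real normed space, and let $c_1,\dots,c_K$ be linear functionals. Define
$$p_m(y)=\max_{|w|=m}\Big(\sum_{t=1}^m\langle c_{w_t},B_{w_{\le t-1}}y\rangle^2\Big)^{1/2}.$$
Then for all $y$ and all $M\ge m\ge C_n$,
$$p_M(y)\le C_n(M/m)^{n-1/2}\,p_m(y).$$

The exponent is optimal even for one matrix, because $t^{n-1}$ is a limit of sums of $n$ decaying exponentials.

The proof has two steps. We first show that operators that are contractions in one norm grow polynomially in any other norm, with a constant that does not depend on how different the two norms are. We then apply this to a norm built from $p_m$.

**Lemma 12.** Let $X_1,\dots,X_k$ be operators on $\mathbb R^n$. Suppose each has operator norm at most 1 for a first norm, and at most $L\ge1$ for a second norm. Then, for the second norm,
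$$\|X_k\cdots X_1\|\le e^2n^{3/2}(en^2Lk)^{n-1}.$$

*Proof.* We use the following perturbation bound twice. Suppose every product of consecutive matrices among $Y_1,\dots,Y_k$, including the empty product, has spectral norm at most $b$. Suppose also that $\|Z_j-Y_j\|_2\le\eta$ for all $j$. Expanding in the differences shows that every product of consecutive $Z_j$ has spectral norm at most
$$\sum_{r=0}^k\binom kr\eta^rb^{r+1}=b(1+b\eta)^k.\tag{1}$$

By John's theorem, each of the two norms is within a factor $\sqrt n$ of a Euclidean norm. Diagonalize the two Euclidean norms simultaneously. The second becomes $\|y\|_2$ and the first becomes $\|\Sigma y\|_2$, where $\Sigma=\mathrm{diag}(s_1,\dots,s_n)$ and $s_1\ge\dots\ge s_n>0$. Then $\|X_j\|_F\le nL$, and $\|\Sigma W\Sigma^{-1}\|_2\le\sqrt n$ for every product $W$ of the $X_j$.

Let $\theta=en^2Lk$. Split the indices into consecutive blocks by cutting between $a$ and $a+1$ whenever $s_a/s_{a+1}>\theta$. Let $\Sigma'=\mathrm{diag}(s'_a)$ be positive, with
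$$s'_a/s'_{a+1}=\min\{s_a/s_{a+1},\theta\}.$$
Let $U_j$ be the block upper triangular part of $X_j$, including the diagonal blocks. Conjugation by $\Sigma$ or by $\Sigma'$ multiplies each entry below the diagonal blocks by at most $1/\theta$. So after either conjugation, $X_j-U_j$ has spectral norm at most $\eta=nL/\theta=1/(enk)$.

Apply (1) after conjugation by $\Sigma$, with $b=\sqrt n$. Every product $U$ of consecutive $U_j$ then satisfies $\|\Sigma U\Sigma^{-1}\|_2\le e\sqrt n$.

The matrix $U$ is block upper triangular. Replacing $\Sigma$ by $\Sigma'$ leaves the diagonal blocks of $\Sigma U\Sigma^{-1}$ unchanged, and does not increase the absolute value of any entry above them. Hence
$$\|\Sigma'U\Sigma'^{-1}\|_2\le\|\Sigma U\Sigma^{-1}\|_F\le en .$$

Now apply (1) after conjugation by $\Sigma'$, with $b=en$, to pass from the $U_j$ back to the $X_j$. This gives $\|\Sigma'X_k\cdots X_1\Sigma'^{-1}\|_2\le e^2n$. The condition number of $\Sigma'$ is at most $\theta^{n-1}$, and returning to the second norm costs a factor $\sqrt n$. ∎

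**Remark.** A bounded set of matrices with joint spectral radius 1 has, for every $\varepsilon>0$, a norm in which its members are bounded by $1+\varepsilon$ (Rota and Strang, 1960). Rescaling and letting $\varepsilon\to0$ extends Lemma 12 to such sets. This is the real case of Conjecture L3 of Epperlein and Wirth (2025), who verified it for $n=2$.

*Proof of Theorem 11.* Each $p_m$ is a seminorm, and $p_m$ is nondecreasing in $m$. For every word $v$ we also have
$$p_\ell(B_vy)\le p_{\ell+|v|}(y).\tag{2}$$
Let $\Gamma=(8n^2)^n$. Choose an integer $k_0\ge2$ such that $e^{1-k}\,\Gamma k^{n-1}\le1/2$ for all $k\ge k_0$, and set $C_n=\Gamma(4k_0)^n$. Let $\ell=\lfloor m/k_0\rfloor$, so that $\ell\ge m/(2k_0)$. Define the seminorm
$$|y|_*=\sup_we^{-|w|/\ell}\,p_\ell(B_wy),$$
where $w$ ranges over all finite words. It is finite because the $B_w$ are contractions, and it dominates $p_\ell$.

If $|v|\le\ell$, then $|B_vy|_*\le e|y|_*$. So for every $\varepsilon>0$, the operator $B_v$ has norm at most $e$ for the norm $|\cdot|_*+\varepsilon\|\cdot\|$. A word of length at most $k\ell$ is a concatenation of $k$ such words. Applying Lemma 12 and letting $\varepsilon\to0$ gives
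$$p_\ell(B_wy)\le|B_wy|_*\le\Gamma k^{n-1}|y|_*\qquad\text{whenever }|w|\le k\ell.\tag{3}$$

Suppose $(k-1)\ell<|w|\le k\ell$ with $k\ge k_0$. By (3), the term of $w$ in the supremum defining $|y|_*$ is at most $|y|_*/2$. The supremum can therefore be restricted to words of length at most $(k_0-1)\ell$. By (2),
$$|y|_*\le p_{k_0\ell}(y)\le p_m(y).$$

Finally let $k=\lceil M/\ell\rceil\le4k_0M/m$. Cut a word of length $M$ into $k$ pieces of length at most $\ell$, and apply (3) at the start of each piece. This gives
$$p_M(y)\le\sqrt k\,\Gamma k^{n-1}|y|_*\le C_n(M/m)^{n-1/2}p_m(y).\qquad∎$$

*Proof of Lemma 8.* Let $g=\nu-\nu'$. Let $g^{(i)}$ equal $g$ on words that end in $i$, and zero on other words. Take $c,B_j,y$ from Definition 2. Apply Theorem 11 to the operators $B_j/\gamma$ and the vector $B_uy$, with $c_i=c$ and $c_j=0$ for $j\ne i$. Since $1\le\gamma^t\le e$ for $0\le t\le T$, we get
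$$E_{T-|u|}(g^{(i)}\mid u)\le e\,C_{q+1}(T/m)^{q+1/2}E_m(g^{(i)}\mid u).\tag{4}$$
The lemma follows from $E_m(g^{(i)}\mid u)\le E_m(g\mid u)$ and $E_{T-|u|}(g\mid u)^2\le\sum_iE_{T-|u|}(g^{(i)}\mid u)^2$. ∎

## 5 Lower Bound for MAB with Matrix Drift

We use the commitment effect identified by Amichay and Mansour: a learner loses reward by investing in a rising arm and then leaving it. We build two rising curves that agree to order $q$ at the origin. One has a positive total and the other has a negative total. The learner must choose between the rising arm and a zero arm before it can tell the curves apart.

The following lemma, proved in Appendix C, supplies the curves.

**Lemma 13.** Let $d\ge2$ and $q\in\{2d-2,2d-1\}$. There are constants $a,\varepsilon_0\in(0,1/2]$ and $C>0$, depending only on $d$, and for each $|\varepsilon|\le\varepsilon_0$ a function $f_\varepsilon(s)=\sum_{j=1}^d\alpha_je^{-\lambda_js}$, such that:

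1. $\sum_j|\alpha_j|\le1/(4d)$, $|\lambda_1|\le1/2$, and $\lambda_j>0$ for $j\ge2$. If $q=2d-2$, then $\lambda_1=0$.
2. $\int_0^1f_\varepsilon=\varepsilon$, and $f'_\varepsilon\ge2a$ on $[0,1]$.
3. $|f_\varepsilon(s)-f_{-\varepsilon}(s)|\le C|\varepsilon|s^q$ on $[0,1]$.

Define the instance $\mathcal I_\varepsilon$ as follows. The noise is standard Gaussian. Every arm $i\ge2$ has $A_i=I$ and $c_i=0$. The $k$-th pull of arm 1 has mean
$$\Phi T\int_{(k-1)/T}^{k/T}f_\varepsilon=\Phi\sum_j\alpha_j\psi_je^{-\lambda_j(k-1)/T},\qquad\psi_j=T\int_0^{1/T}e^{-\lambda_js}ds\in(0,2].$$

To realize this in $\mathcal L_d$, take $x$ uniform, $A_1=\mathrm{diag}(e^{-\lambda_j/T})$ and $(c_1)_j=\Phi d\alpha_j\psi_j$.

When $\lambda_1=0$ it can be realized in $\mathcal M_d$. Take $x$ uniform and make state 1 absorbing. Under arm 1, each state $j\ge2$ moves to state 1 with probability $1-e^{-\lambda_j/T}$ and otherwise stays. The reward of arm 1 is $\Phi\alpha_1$ in state 1 and $\Phi(\alpha_1+d\alpha_j\psi_j)$ in state $j\ge2$.

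In both cases $\|c_1\|_\infty\le\Phi\le H$. The arms are rested and $|f_\varepsilon|\le1/2$, so the instance is $\Phi$-recoverable by Example 1.

**Theorem 14.** Let $K,d\ge2$ and $1\le\Phi\le H$. Every algorithm has regret $\Omega_d\big(T^{\frac{2q+2}{2q+3}}\Phi^{\frac{2q+1}{2q+3}}\big)$ on some $\Phi$-recoverable instance, with $q=2d-1$ for $\mathcal L_d$ and $q=2d-2$ for $\mathcal M_d$.

*Proof.* Let $\varepsilon=\kappa(\Phi^2T)^{-1/(2q+3)}$, where $\kappa=\min\{\varepsilon_0,C^{-2/(2q+3)}\}$. Let $s$ be the fraction of rounds in which arm 1 is pulled. The total expected reward of these pulls in $\mathcal I_{\pm\varepsilon}$ is $\Phi TF_\pm(s)$, where $F_\pm(s)=\int_0^sf_{\pm\varepsilon}$. Since $F_\pm(s)-as^2$ is convex,
$$F_\pm(s)\le\pm\varepsilon s-as(1-s).$$

Consider the event $\mathcal A=\{s>\varepsilon\}$. In $\mathcal I_\varepsilon$, always pulling arm 1 earns $\varepsilon\Phi T$. So outside $\mathcal A$ the regret is at least $\varepsilon(1-s)\Phi T\ge a\varepsilon\Phi T$. In $\mathcal I_{-\varepsilon}$, never pulling arm 1 earns zero. So on $\mathcal A$ the regret is at least $(\varepsilon s+as(1-s))\Phi T\ge a\varepsilon\Phi T$.

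Draw the reward sequence of each arm in advance. The event $\mathcal A$ is determined by the first $\lfloor\varepsilon T\rfloor$ rewards of arm 1, the rewards of the other arms, and the algorithm's randomness. By part 3 of Lemma 13, the KL divergence between the two laws of these variables is at most
$$\tfrac12\,\varepsilon T\,(\Phi C\varepsilon^{q+1})^2\le\tfrac12 .$$
Pinsker's inequality gives $\Pr_\varepsilon[\mathcal A^c]+\Pr_{-\varepsilon}[\mathcal A]\ge1/2$. Hence one of the two instances has regret at least $a\varepsilon\Phi T/4$. ∎

**Impossibility result for the Euclidean norm.** Theorem 11 holds in every norm, but quick exploration does not. A rotation can hide a resonance that only a very special sequence of pulls excites.

**Theorem 15.** Let $K=2$ and $d=3$. Every algorithm has regret at least $T/20-1/4$ on some 1-recoverable instance with $\|x\|_2\le1$, $\|c_i\|_2\le1$ and $\|A_i\|_{2\to2}\le\gamma$.

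*Proof.* Name the arms $\pm1$ and let $\sigma_t$ be the arm pulled at time $t$. For a frequency $\omega$, define
$$z_0=0,\qquad z_t=e^{\mathrm i\omega}(z_{t-1}+\sigma_t/T).$$
The reward at time $t$ has mean $\frac12\sigma_t\operatorname{Re}z_{t-1}$ and standard Gaussian noise. The state $(\operatorname{Re}z,\operatorname{Im}z,1)$ gives an instance with the required norms.

Expanding $|z_t|^2$ and summing over $t$ gives $J=(T|z_T|^2-1)/4$. Also
$$z_t=\frac1T\sum_{k\le t}\sigma_ke^{\mathrm i\omega(t-k+1)},$$
so $|z_t|\le1$. Changing one pull moves $z_T$ by $2/T$ and changes $J$ by at most 1. The instance is therefore 1-recoverable.

For a phase $\phi$, choose $\sigma_k$ to be the sign of $\cos(\phi+\omega(T-k+1))$. The average over $\phi$ of the resulting $\operatorname{Re}(e^{\mathrm i\phi}z_T)$ is $2/\pi$. So the optimal sequence has $|z_T|^2\ge4/\pi^2$.

Now draw $\omega$ uniformly from $\{2\pi j/T:0\le j<T\}$. By Parseval's identity, for every fixed sequence of pulls, the average of $|z_t|^2$ over $\omega$ is $t/T^2$. Let $P_{\rm null}$ be the law of the interaction when all rewards are pure noise. The average of $\mathrm{KL}(P_{\rm null}\|P_\omega)$ is at most $\frac18\sum_{t<T}t/T^2\le\frac1{16}$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/\sqrt{32}$.

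It follows that the average of $\mathbb E_\omega|z_T|^2$ is at most $1/T+1/\sqrt{32}$. The average regret is thus at least
$$\frac T4\Big(\frac4{\pi^2}-\frac1{\sqrt{32}}\Big)-\frac14\ge\frac T{20}-\frac14.\qquad∎$$

This example depends on the order of the pulls. When rewards depend only on the pull counts, rotations do no harm.

**Theorem 16.** Consider the instances with $\|x\|_2\le1$, $\|c_i\|_2\le H$ and commuting matrices satisfying $\|A_i\|_{2\to2}\le\gamma$. The rate that Theorem 3 gives for $\mathcal L_d$ is also the minimax rate over the $\Phi$-recoverable instances of this class.

The proof is in Appendix C.

## 6 Discussion

We determined the minimax policy regret under matrix drift in every dimension $d\ge2$, up to logarithmic factors. The exponent has a simple explanation. Two models can differ by $(t/T)^q$ at time $t$. After $m$ pulls, their total rewards are then uncertain by about $\sqrt T(T/m)^{q+1/2}$, while the pulls have cost $\Phi m$. The rate $T^{4/5}$ is the case $q=1$ of this balance. The hard instances have a single rising rested arm, so interaction between arms and dependence on the order of pulls add only logarithmic factors.

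Recoverability is used only to bound the cost of exploration and of the failure event. Without it, the algorithm still plays nearly optimally from the state in which exploration ends, with probability at least $1-1/T$.

Our logarithmic factor has exponent $O(Kd^3)$, and we do not know the true dependence on $K$. The hidden state is deterministic given the pulls, as is appropriate for a large population, so a single randomly moving hidden state is not covered. It also remains open which norms, between the cases of Theorems 3 and 15, allow sublinear regret.

## A Concentration Lemmas

**The net.** Suppose the parameters of two instances in $\mathcal L_d$ differ by at most $\eta$ in every entry. Replacing the factors of $\langle c_i,A_ux\rangle$ one at a time gives
$$\|\nu-\nu'\|_\infty\le e\eta+eHTd\eta+eHd\eta\le3eHTd\eta .$$
Partition the parameter space into cubes of side $1/(3eHT^2d)$, and keep one member of $\mathcal C$ from each cube that meets $\mathcal C$. There are $Kd^2+Kd+d$ parameters, so $\ln|\mathcal N|=O(Kd^2\ln(dHT))$.

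*Proof of Lemma 5.* The word $u$ is deterministic. By the sub-Gaussian tail bound and a union bound, with probability at least $1-1/T$, every $g=\nu-\bar\mu$ with $\nu\in\mathcal N$ satisfies
$$\sum_{t\le|u|}\xi_t\,g(u_{\le t})\le\|g\|_u\sqrt{2\ln(T|\mathcal N|)} .$$
Take $g=\hat\mu-\bar\mu$. Since $\hat\mu$ fits the data at least as well as $\bar\mu$,
$$\|g\|_u^2\le2\sum_{t\le|u|}\big(\xi_t+(\mu-\bar\mu)(u_{\le t})\big)g(u_{\le t})\le2\|g\|_u\Big(\sqrt{2\ln(T|\mathcal N|)}+1\Big).$$
Here we used $\|\mu-\bar\mu\|_u\le1$. Hence $\|g\|_u\le\beta$. ∎

## B Proofs for Section 3

A read-once oblivious branching program of width $W$ reads $n$ bits in a fixed order. It has $W$ memory states, and its update rule may depend on the position. We use the following published result.

**Theorem 17** (Chattopadhyay et al., 2018). There is an absolute constant $C_0$ with the following property. If $f:\{\pm1\}^n\to\{0,1\}$, with $n\ge2$, is computed by such a program, then its Fourier coefficients satisfy
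$$\sum_{|Q|=k}|\hat f(Q)|\le(C_0\ln n)^{Wk}\qquad\text{for every }k\ge1 .$$

In particular, such programs are insensitive to slightly biased coins, a phenomenon studied by Brody and Verbin (2010). We will encode the unknown matrices in such biases.

*Proof of Lemma 6.* Let $\Lambda=\ln(HT)$. We may assume that $\Lambda$ is large in terms of $d$. Otherwise $T$ is bounded and the space of all functions suffices.

*Step 1: reduction to a Markov chain.* Let $Z=\{\pm e_1,\dots,\pm e_d\}$ and $S=2d$. The unit $\ell_1$ ball is the convex hull of $Z$. So there are a distribution $\pi$ and transition kernels $P_i$ on $Z$ with
$$x=\sum_z\pi(z)z,\qquad A_iz=\gamma\sum_{z'}P_i(z,z')z' .$$
Let $P_u$ be the transition kernel along the word $u$. Then
$$\mu(ui)=\gamma^{|u|}\sum_{z,z'}\pi(z)P_u(z,z')\langle c_i,z'\rangle .$$
Let $\delta=1/(eSHT)$. It suffices to find one linear space $\mathcal F_0$ that approximates every function $u\mapsto P_u(z,z')$ within $\delta$, for all choices of kernels. The functions $ui\mapsto\gamma^{|u|}\varphi_i(u)$ with $\varphi_1,\dots,\varphi_K\in\mathcal F_0$ then form the required space, of dimension $K\dim\mathcal F_0$.

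*Step 2: rounding.* For each pair $(i,z)$, order the target states so that the most likely one is last. Sample a transition by at most $S-1$ successive trials. Trial $l$ selects the $l$-th target with its conditional probability $p_{i,z,l}$. If all trials fail, the last target is selected. The ordering ensures $p_{i,z,l}\le1/2$.

Let $a=\lceil\log_2(2ST/\delta)\rceil$, and raise every trial probability below $2^{-a}$ to $2^{-a}$. A run has at most $ST$ trials, so by coupling this changes $P_u(z,z')$ by at most $\delta/2$.

Let $h=\lceil(4S+1)\log_2\Lambda\rceil$. For each trial probability $p$, round $2p$ down to a number $\bar p\in(0,1]$ with $h+1$ significant binary digits. Then
$$p=\bar p\cdot\frac{1+y}2,\qquad 0\le y\le2^{-h}.$$
The number $\bar p$ is a multiple of $2^{-(a+h)}$, and it takes at most $a2^h=\Lambda^{O(S)}$ values. Call the list of all orderings and all numbers $\bar p_{i,z,l}$ the *type* of the kernels. There are at most $(S!)^{KS}\Lambda^{O(KS^3)}$ types.

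*Step 3: a branching program.* Fix a type, a word $u$, a start state $z$ and a final state $z'$. We simulate the chain by a program that reads $a+h$ comparison bits for each trial, followed by $S$ selector bits, one for each state. A trial succeeds if both of the following hold:

- The comparison bits, read as a binary fraction, are less than the number $\bar p$ for the current arm, state and trial.
- The selector bit of the current state is $+1$.

After a success, the program ignores the remaining bits of that transition. It accepts if the chain ends in $z'$.

The program stores a state of the chain and one of four flags: tied so far, below, not below, or already moved. Its width is therefore $4S$. Its length is $n\le TS(a+h+S)$, so $\ln n\le2\Lambda$. (For the empty word, pad with two unused bits.) The function $f$ that it computes does not depend on the numbers $y_{i,z,l}$.

*Step 4: truncation.* Let all bits be independent. Let the comparison bits be fair, and give each selector bit the mean $y$ belonging to its arm, state and trial. The acceptance probability is then exactly the modified $P_u(z,z')$. By the Fourier expansion it equals
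$$\sum_Q\hat f(Q)\prod_{j\in Q}\mathbb E[\text{bit }j].$$
This is a polynomial in the at most $KS^2$ variables $y$. Its coefficients depend only on the type and on $z$, $z'$ and $u$. By Theorem 17, its part of degree $k\ge1$ has absolute value at most
$$2^{-hk}(2C_0\Lambda)^{4Sk}\le\big((2C_0)^{4S}/\Lambda\big)^k\le2^{-k}.$$
Discarding all degrees above $a$ costs at most $2^{-a}\le\delta/2$.

Regard each remaining coefficient as a function of $u$. Let $\mathcal F_0$ be the span of these functions over all types and all $z,z'$. It gives the required approximation, and
$$\dim\mathcal F_0\le S^2\,(S!)^{KS}\,\Lambda^{O(KS^3)}\,(a+1)^{KS^2}\le C_{K,d}\,\Lambda^{O(Kd^3)}.\qquad∎$$

*Proof of Lemma 7.* Let $\mathcal F$ be the approximating space. By John's theorem there is a positive definite quadratic form $Q_0$ on $\mathcal F$ with
$$Q_0(\varphi)\le\frac{\|\varphi\|_\infty^2}{64H^2}\le D\,Q_0(\varphi).$$
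Let $u^r$ be the word after $r$ iterations, and set $Q_r(\varphi)=Q_0(\varphi)+\|\varphi\|_{u^r}^2$.

Let $g=\nu-\nu'$ be the difference used in iteration $r$. Then $\|g\|_{u^{r-1}}\le\beta$ and $\|g\|_{u^r}>3\beta$. Choose $\varphi\in\mathcal F$ with $\|\varphi-g\|_\infty\le2/T$. We have $\|\varphi\|_\infty\le2eH+2\le8H$ and $\|\varphi-g\|_{u^r}\le2\le\beta/2$. Therefore
$$Q_{r-1}(\varphi)\le1+(3\beta/2)^2\le3\beta^2,\qquad Q_r(\varphi)\ge(5\beta/2)^2>6\beta^2 .$$
Since $Q_r\succeq Q_{r-1}$, it follows that $\det Q_r\ge2\det Q_{r-1}$. On the other hand, $Q_r\preceq(1+64H^2DT)\,Q_0$. Hence $2^r\le(1+64H^2DT)^D$. ∎

## C Proofs for Section 5

*Proof of Lemma 13.* Start from $\lambda_j=j-1$ for all $j$, and $\alpha_j=-1/(8d^2)$ for $j\ge2$. Choose $\alpha_1>0$ so that the resulting function $f_0$ has integral zero on $[0,1]$. Then $f_0'>0$ on $[0,1]$ and $\sum_j|\alpha_j|<1/(4d)$.

If $q=2d-1$, let all the $\alpha_j$ and $\lambda_j$ vary. If $q=2d-2$, hold $\lambda_1=0$. In both cases there are $q+1$ free parameters. Consider the map that sends them to
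$$\Big(f(0),\,f'(0),\,\dots,\,f^{(q-1)}(0),\,\int_0^1f\Big).$$

We claim that its derivative at $f_0$ is invertible. All the $\alpha_j$ are nonzero. So a nonzero tangent direction gives a nontrivial combination $\varphi$ of the $q+1$ functions $e^{-\lambda_js}$ and $se^{-\lambda_js}$, where $se^{-\lambda_1s}$ is omitted if $\lambda_1$ is held fixed. By repeated use of Rolle's theorem, such a combination has at most $q$ real zeros, counted with multiplicity. If $\varphi$ vanishes to order $q$ at $0$, it therefore has constant sign on $(0,1]$, and its integral is nonzero. This proves the claim.

The inverse function theorem now gives a smooth family $f_\varepsilon$ with integral $\varepsilon$, whose derivatives of orders $0,\dots,q-1$ at the origin equal those of $f_0$. Parts 1 and 2 hold by continuity for small $\varepsilon_0$ and $a$. The $q$-th derivative of $f_\varepsilon-f_{-\varepsilon}$ is $O_d(|\varepsilon|)$ on $[0,1]$, so Taylor's theorem gives part 3. ∎

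*Proof of Theorem 16.* The diagonal instances of Theorem 14 belong to this class, which gives the lower bound.

For the upper bound, the class has order $2d-1$. The construction of the net, Lemma 5 and inequality (4) all apply with the Euclidean norm. Let $n=2d$, and take $m$ as in Theorem 9, rounded up to a multiple of $n$. We may assume $m\le T$. By the proof of Theorem 9, it suffices to replace Step 2 by a fixed word $u$ of length $O(m\ln(2|\mathcal N|))$ such that, if $|u|+m\le T$, then
$$E_{T-|u|}(g\mid u)\le O\big((T/m)^{n-1/2}\big)\,\|g\|_u\tag{5}$$
for every difference $g$ of two members of $\mathcal N$. Constants may depend on $K$ and $d$.

By commutativity, $g(vi)$ depends on $v$ only through its vector $N$ of pull counts. Write it as $g_i(N)=\langle c,B_1^{N_1}\cdots B_K^{N_K}y\rangle$. For $h\le T$ the eigenvalues of $B_j^h$ have modulus at most $e$. The Cayley–Hamilton theorem for $B_j^h$ therefore gives
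$$|g_i(N)|\le4^n\max_{1\le l\le n}|g_i(N-lhe_j)|\qquad\text{whenever }N_j\ge nh.\tag{6}$$

We build $u$ in random phases. A phase that starts at counts $N$ draws a uniform vector $U\in\{m,\dots,3m\}^K$ and a uniform arm. It pulls each arm $j$ exactly $U_j$ times in a row, with the drawn arm last.

Suppose the drawn arm is $i$. Then arm $i$ is pulled at each of the counts $N+U-ke_i$ with $1\le k\le m$. Squaring (6) and averaging over $1\le h\le m/n$ yields
$$g_i(N+U)^2\le16^n\,n^2\,\|g\|_u^2/m.\tag{7}$$

Let $N^*$ maximize $|g_i|$ on $N+\{2m,\dots,3m\}^K$. Apply (6) in each coordinate, with steps $h_1,\dots,h_K\in\{1,\dots,m/n\}$. Each choice of steps yields a point of $N+\{m,\dots,3m\}^K$ at which $|g_i|\ge4^{-nK}|g_i(N^*)|$. Each point arises from at most $n^K$ choices.

Call the phase *successful* for $(g,i)$ if it draws arm $i$ and $N+U$ is such a point. Given the earlier phases, this has probability at least $(3n^2)^{-K}/K$. By a union bound, some outcome of $O(\ln(2|\mathcal N|))$ phases contains a successful phase for every pair $(g,i)$. Fix this outcome, and complete $u$ by pulling each arm $m$ more times.

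For a given pair $(g,i)$, consider a successful phase with starting counts $N$. Let $v$ be a word with counts $N+(2m,\dots,2m)$. By (7),
$$E_m(g^{(i)}\mid v)\le\sqrt m\,|g_i(N^*)|=O(\|g\|_u).$$
The word $u$ is a permutation of an extension of $v$, so $E_{T-|u|}(g^{(i)}\mid u)\le E_{T-|v|}(g^{(i)}\mid v)$. Applying (4) at $v$ and summing over $i$ gives (5). ∎
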